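# Finding Large Isolated Clusters in Nearly Linear Time without a Similarity Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast graph algorithms for clustering near-duplicates need a similarity graph, which is expensive to build. We give an algorithm that works on the items themselves. Fix $c>1$ and $\epsilon>0$. Call a set of input vectors a cluster if squared distances are at most 1 inside it and exceed $c$ between it and the other vectors. Given any $n$ vectors in $\mathbb{R}^d$, the algorithm runs in $O(nd\log n+n\log^4 n)$ expected time. With high probability, it (a) finds all but $n^{1/c+\epsilon}$ members of every cluster, with no false members, and (b) recovers the partition exactly if the input consists of at most $n^{1-1/c-\epsilon}$ clusters. Sampling combined with optimal hashing-based near neighbor search gives the exponents $2/c-1/c^2$ and $(1-1/c)^2$. The result extends to sets under Jaccard resemblance and, with more time, to smaller clusters. We also prove that the exponent $1/c$ cannot be lowered by shallow tree-shaped indexes that use short tests and are built before seeing the item to be looked up.

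## 1. Introduction

This paper asks how large a group of near-duplicates must be for it to be found in nearly linear time.

Bshouty and Long (2010) studied this question for a given similarity graph. They assumed that minhashing (Broder, 1997) has joined pairs in the same cluster with probability $p\ge 1/2$ and other pairs with probability $q$. In this planted partition model, their algorithm finds every cluster of size $\Omega(\max\{qn,\log n\})$. Its time is nearly linear in the size of the graph, however many clusters there are. Later work on clusters of unequal sizes also takes the graph as input (Zurek & Chen, 2024; Gösgens & Dreveton, 2025).

The graph, however, is the costly part. If the clusters have size $s$, it has $\Omega(ns)$ edges. Making $q$ as small as $s/n$ while keeping $p\ge1/2$ takes $(n/s)^{\Omega(1)}$ minhash tables. Sparser graphs (Carey et al., 2022) remove the first cost but not the second.

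We charge for the whole computation. A cluster is a set of items with squared distances at most 1 inside it and more than a constant $c>1$ to everything else. This is the strict threshold separation of Balcan et al. (2008), imposed on one cluster at a time, and the rest of the input is arbitrary. We show that nearly linear time suffices to find all but $n^{1/c+\epsilon}$ members of every cluster. It also suffices to recover exactly any partition into at most $n^{1-1/c-\epsilon}$ clusters.

The best bounds that we know how to get from published results use the near neighbor structures of Andoni, Laarhoven, Razenshteyn and Waingarten (2017), which are optimal in their model of hashing. One samples about $k$ items, indexes them, and looks up everything else. Lookups in $n^{o(1)}$ time need an index of size $k^{(c/(c-1))^2+o(1)}$. In $n^{1+o(1)}$ time this handles about $n^{(1-1/c)^2}$ clusters, or clusters of size $n^{2/c-1/c^2}$. For $c=2$, we raise the number of clusters from $n^{1/4}$ to nearly $n^{1/2}$. For $c=1+\delta$ with $\delta$ small, we raise it from $n^{\Theta(\delta^2)}$ to $n^{\Theta(\delta)}$.

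Filtser et al. (2025) considered data that can be covered by $k$ small sets, which need not be isolated. In nearly linear time they reduce it to $\tilde O(kn^{O(c^{-1/3})})$ representatives, in our units. Our method gives $kn^{1/c+\epsilon}$. Algebraic methods (Valiant, 2015; Alman et al., 2016) can beat hashing when $c$ is near 1, and may beat our superlinear bounds there, but they spend $n^{\Omega(1)}$ time per item.

Our algorithm, Gather, rests on two facts. The members of a cluster lie at average squared distance at most $1/2$ from their centroid, and a small sample locates that centroid (Inaba et al., 1994). A ball of squared radius slightly below $c/2$ holds only $O(1)$ mutually far items (Rankin, 1955). The first fact alone is not enough: putting centroids in a near neighbor index changes the gap to $2c-1$, and the exponent stays quadratic in $c-1$.

Gather therefore indexes the items and uses the centroids as queries. It stops splitting a set once the set fits in a ball of squared radius about $c/2$. Until then, an item and its centroid subtend an angle whose squared sine is at most about $1/c$, and this number becomes the exponent.

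Several tools are borrowed. The tree adapts the decomposition of Andoni and Razenshteyn (2015) into dense caps and a pseudo-random remainder; their recursion also ends at small balls. Hashing by the largest Gaussian projection follows Eshghi and Rajaram (2008), and probing many buckets of one table follows Panigrahy (2006). Repeated sampling and removal follows Mettu and Plaxton (2004).

## 2. The Problem and Results

### 2.1. Isolated clusters

The input is a list of $n$ items, possibly with repetitions, of total size $L$. We allow two kinds.

- **Vectors** in $\mathbb{R}^d$, with $D(x,y)=\|x-y\|^2$ and $L=nd$. After scaling, this covers Hamming distance and cosine similarity.
- **Nonempty sets**, with elements numbered from 1 to $L$ and resemblance $J(X,Y)=|X\cap Y|/|X\cup Y|$. Given thresholds $0<J_2<J_1<1$, put $\Delta(J)=(1-J)/(1+J)$ and
$$D(X,Y)=\frac{\Delta(J(X,Y))}{\Delta(J_1)},\qquad c=\frac{\Delta(J_2)}{\Delta(J_1)}. \tag{1}$$

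A *cluster* is a nonempty set $C$ of items such that $D\le1$ on pairs inside $C$, and $D>c$ on pairs with exactly one item in $C$. For sets, this means resemblance at least $J_1$ inside and below $J_2$ across. Distinct clusters are disjoint. A partition of the items is *sound* if every cell that meets a cluster is contained in it.

A member $x$ of $C$ is *central* if
$$\operatorname{avg}_{y\in C}D(x,y)-\tfrac12\operatorname{avg}_{y,z\in C}D(y,z)\le\tfrac12. \tag{2}$$
For vectors, the left side is the squared distance from $x$ to the centroid. Its average over $x\in C$ is always at most $1/2$. All members are central if the values of $D$ between distinct members lie in an interval $[a,b]$ with $2b-a\le1$.

Arithmetic on reals and sampling from standard distributions have unit cost. Throughout, $n$ is sufficiently large, and hidden constants depend on the fixed parameters. We write "w.h.p." for probability at least $1-n^{-a}$, where any constant $a$ can be achieved by adjusting those constants.

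### 2.2. The Algorithm

Gather takes a target size $s=n^\sigma$, a constant $\tau\in(0,1)$, a small constant $\zeta\in(0,1/4]$, and a number $N$ of trees. Put
$$c'=c-\zeta,\qquad u=\tfrac12+3\zeta,\qquad w=\tfrac{c'}2-\zeta,\qquad \gamma=w/u.$$
Since $\gamma\to c$ as $\zeta\to0$, we may assume $\gamma>1$. Let $B$ be a large integer constant, chosen after these, and put
$$\eta=B^{-5},\qquad t=\lceil2\eta^{-1}\ln n\rceil,\qquad \ell=\ln n/\ln(B/2).$$
The integers $h$ and $T$ are sufficiently large multiples of $\log n$.

Gather first maps the items to vectors of constant norm in $O(\log n)$ dimensions (Lemma 4). In the figures, $D$ refers to these vectors. The subroutine Link (Lemma 5) clusters a small list of items by ordinary near neighbor search.

---

**Building a tree on a set $A$.** An internal node has a nonempty set $P$ and a reference point $o$. The root has $P=A$ and $o=0$. At each internal node:

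1. The points with $D(x,o)\le w$, if any, form a *leaf* child. Let $P^\circ$ be the rest, and stop if it is empty. For $x\in P^\circ$, put $\hat x=(x-o)/\|x-o\|$.
2. Draw $t$ independent uniform points $z\in P^\circ$. For each of the $2t$ vectors $\theta=\pm\hat z$ in turn, the unplaced points with $\langle\hat x,\theta\rangle\ge\eta$ form a *cap* child. Its reference point is $o+\eta\sqrt w\,\theta$.
3. Draw independent standard Gaussian vectors $g_1,\dots,g_B$. Place each remaining $x$ in the *hash* child $j$ that maximizes $\langle g_j,\hat x\rangle$. Hash children keep the reference point $o$.
4. If a hash child has more than $2|P|/B$ points, redo Steps 2 and 3 with fresh randomness and check again. Otherwise, recurse on the nonempty cap and hash children.

Divide each leaf into *groups*: repeatedly choose a remaining point as a *pivot*, and remove all remaining points within $D\le c'$ of it.

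**Searching from a point $\mu$.** At a node, rank the indices $j\le B$ by decreasing $\langle g_j,\mu-o\rangle$. An edge to a hash child of rank greater than $B^\tau$ is a *miss*. Visit every node whose path from the root has at most $\zeta\ell/3$ misses, and return the leaves visited.

*Figure 1. The tree.*

---

- Let the *active* set $A$ consist of all items. Start with no centers and no links.
- Perform $T$ rounds, stopping early if $A$ becomes empty:
  1. Draw $\lceil4hn/s\rceil$ independent uniform items from $A$, and run Link on them. For each component with at least $h$ draws, add the mean of its first $h$ draws as a *center*. Its first draw is the *head* of that center.
  2. Build $N$ independent trees on $A$.
  3. Search every tree from every center found so far. Whenever a returned leaf has a pivot within $D\le c'$ of the center's head, link the pivot to the head and mark its group.
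  4. Link the members of each marked group to its pivot, and remove them from $A$.
- Run Link on the list of all heads. Output the connected components formed by all the links.

*Figure 2. Algorithm Gather.*

---

### 2.3. Main results

**Theorem 1** *Fix $c>1$ and $0<\epsilon<1-1/c$, and let $s=n^{1/c+\epsilon}$. With suitable parameters, Gather runs in $O(L\log n+n\log^4n)$ expected time on every input. W.h.p., it outputs a sound partition with the following properties.*

*(a) For every cluster $C$ with $|C|\ge s$, one cell contains all but at most $s$ members of $C$, including every central member. In particular, if all members of $C$ are central, then $C$ is a cell.*

*(b) If the input is a union of at most $n/s$ clusters, of any sizes, then the cells are exactly these clusters.*

The exception in (a) has a simple source. A cluster may consist of many copies of one point and a single item at distance 1 from it. Picking that item out of $n$ unclustered ones is an ordinary near neighbor problem.

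For smaller clusters, define
$$e_c(\sigma)=\Big(\max\big\{0,\ \sqrt{c(1-\sigma)}-\sqrt{c-1}\big\}\Big)^2.$$
This vanishes exactly when $\sigma\ge1/c$.

**Theorem 2** *Fix $c>1$, $\sigma\in(0,1)$ and $\epsilon>0$. With suitable parameters, Gather w.h.p. outputs a sound partition satisfying (a) and (b) for $s=n^\sigma$, in expected time*
$$O\Big(L\log n+n^{1+e_c(\sigma)+\epsilon}+n^{(1-\sigma)\frac{2c}{2c-1}+\epsilon}\Big).$$

For comparison, the best point on the trade-off of Andoni et al. (2017) gives the sampling method the exponent $1+e_{c^*}(\sigma)$, where $c^*=c^2/(2c-1)<c$. Whenever that exponent exceeds 1, it exceeds both exponents of Theorem 2 for small $\epsilon$.

The last result does not assume that anything is isolated.

**Theorem 3** *Fix $c>1$ and $\epsilon>0$. Suppose the items can be covered by $k$ sets, with $D\le1$ on pairs inside each. Given $k$, in the expected time of Theorem 1 one can w.h.p. select at most $kn^{1/c+\epsilon}$ items and assign every item to a selected one within $D\le c$.*

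These results are asymptotic. The constants are large, and we report no experiments.

## 3. The analysis

We begin with the preprocessing and with Link, then analyze the tree, and finally the rounds.

The preprocessing uses the random features of Rahimi and Recht (2007). For sets, it also gives a fast form of the fact that $\Delta$ is a squared Euclidean distance (Gower & Legendre, 1986).

**Lemma 4** *There is a constant $R$ such that, in $O(L\log n)$ time, the items can be mapped to vectors of norm $R$ in $O(\log n)$ dimensions whose squared distances $D'$ w.h.p. satisfy the following for all pairs. If $D\le1$, then $D'\le1$ and $|D'-D|\le\zeta$. If $D>c$, then $D'>c'$.*

**Proof:** Let $\zeta'=\zeta/(c+1)$. It suffices to obtain $|D'-D|\le\zeta'$ when $D\le c$, and $D'>c-\zeta'$ when $D>c$. Rescaling to divide $D'$ by $1+\zeta'$ then gives the claim.

For vectors, draw standard Gaussian vectors $g_1,\dots,g_m$ and map $x$ to
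$$\frac1{\lambda\sqrt m}\big(\cos\lambda\langle g_i,x\rangle,\ \sin\lambda\langle g_i,x\rangle\big)_{i\le m}.$$
This has norm $1/\lambda$. Each $D'$ is an average of $m$ independent variables in $[0,4/\lambda^2]$ with mean $2\lambda^{-2}(1-\exp(-\lambda^2D/2))$. The mean increases with $D$, and it tends to $D$ uniformly on $[0,c+1]$ as $\lambda\to0$. Take $\lambda$ a small constant and $m=O(\log n)$, and apply Hoeffding's inequality.

For sets, draw a standard normal $g_a$ for each element $a$. Independently draw $\omega$ with density $\operatorname{sech}(\pi\omega)$, so that $\mathbf E\cos(\omega v)=\operatorname{sech}(v/2)$. Put
$$z(X)=|X|^{-1/2}\Big(\sum_{a\in X}g_a\Big)\big(\cos(\omega\ln|X|),\ \sin(\omega\ln|X|)\big).$$
Then
$$\mathbf E\langle z(X),z(Y)\rangle=\frac{|X\cap Y|}{\sqrt{|X||Y|}}\cdot\frac{2\sqrt{|X||Y|}}{|X|+|Y|}=1-\Delta(J(X,Y)).$$
So $\|z(X)-z(Y)\|^2$ has mean $2\Delta(J(X,Y))$. It is subexponential, because each $\|z(X)\|$ is the absolute value of a standard normal. By Bernstein's inequality, $O(\log n)$ independent copies, concatenated and scaled, w.h.p. reproduce every $D$ to within any desired additive constant. Now apply the map for vectors. ■

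From now on we assume that this map succeeded, and write $D$ for $D'$. Each original cluster has $D\le1$ inside and $D>c'$ to the outside. By (2), its central members are within $D\le\frac12+2\zeta$ of its centroid. Our time bounds hold whether or not the map succeeded.

We use the following theorem of Andoni and Razenshteyn (2015), stated for squared distances. Let $\rho=1/(2c'-1)$. A set of $M$ points in $\mathbb{R}^{d'}$ can be preprocessed in expected time $O(d'M^{1+\rho+\zeta})$ so that a query takes expected time $O(d'M^{\rho+\zeta})$. If a stored point is within $D\le1$ of the query, then with probability at least $1/2$ the query returns a stored point within $D\le c'$.

**Lemma 5** *There is a procedure Link that, given a list of $M\le n^2$ items, runs in expected time $M^{1+\rho+\zeta}\log^{O(1)}n$ and links only pairs with $D\le c'$. W.h.p., for every cluster, it connects all the listed members of that cluster.*

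**Proof:** Split the list in half and recurse on both halves. Build $O(\log n)$ independent structures on the first half, and query each with every item of the second half. Link each query to any answer within $D\le c'$.

If a cluster meets both halves, then w.h.p. one of its members gets an answer, and that answer must belong to the cluster. The claim follows by induction and a union bound. Summing over the $O(\log n)$ levels of recursion gives the time. ■

**Lemma 6** *Every leaf has $O(1)$ groups. A group that meets a cluster is contained in it.*

**Proof:** Let $y_1,\dots,y_r$ be the pivots of a leaf, and let $o$ be the reference point of its parent. Then
$$c'\binom r2\le\sum_{i<j}D(y_i,y_j)\le r\sum_iD(y_i,o)\le r^2w,$$
so $r\le c'/(c'-2w)=c'/(2\zeta)$. If a group contains a member of $C$, then its pivot is within $c'$ of that member and so lies in $C$. The whole group is within $c'$ of the pivot, so it lies in $C$ too. ■

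**Lemma 7** *Every path from the root has at most $\ell$ hash edges and at most $\ell_0=R^2/(\eta^2w)=O(1)$ cap edges. Each attempt at Steps 2 and 3 of Figure 1 is rejected with probability at most $B^{-2}$. A tree is built in $O(n\log^3n)$ expected time.*

**Proof:** A hash edge divides the number of points by at least $B/2$, which gives the first bound. If $x$ enters a cap child, then $\langle x-o,\theta\rangle\ge\eta\sqrt w$, so
$$D(x,o+\eta\sqrt w\,\theta)\le D(x,o)-\eta^2w.$$
The squared distance from $x$ to the reference point starts at $R^2$ and is unchanged by hash edges. This gives the second bound.

Call $x\in P^\circ$ *crowded* if more than $\eta|P^\circ|$ points $y\in P^\circ$, counting $x$ itself, have $|\langle\hat x,\hat y\rangle|\ge\eta$. The probability that some crowded point is left unplaced by Step 2 is at most $n(1-\eta)^t\le1/n$. Suppose that none is.

Fix $j$, and for a remaining point $x$ let $I_x$ indicate that $x$ enters hash child $j$. Then $\mathbf EI_x=1/B$. The indicators $I_x$ and $I_y$ are the same function of two standard Gaussian vectors in $\mathbb{R}^B$ with coordinatewise correlation $\langle\hat x,\hat y\rangle$. Expanding that function in Hermite polynomials gives
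$$\operatorname{Cov}(I_x,I_y)\le|\langle\hat x,\hat y\rangle|\operatorname{Var}(I_x)\le|\langle\hat x,\hat y\rangle|/B.$$
No remaining point is crowded, so $\operatorname{Var}(\sum_xI_x)\le2\eta|P|^2/B$. By Chebyshev's inequality, child $j$ has more than $2|P|/B$ points with probability at most $2\eta B$. The attempt is thus rejected with probability at most $2\eta B^2+1/n\le B^{-2}$.

An attempt takes $O(|P|\log^2n)$ time, a node makes $O(1)$ attempts in expectation, and each point lies in $O(\log n)$ nodes. By Lemma 6, forming the groups takes $O(n\log n)$ time. ■

**Lemma 8** *Let $y$ and $z$ be unit vectors with $\langle y,z\rangle\ge r=\sqrt{1-1/\gamma}$. Draw standard Gaussian vectors $g_1,\dots,g_B$, and let $j^*$ maximize $\langle g_j,y\rangle$. Then $j^*$ has rank at most $B^\tau$ in decreasing order of $\langle g_j,z\rangle$ with probability at least $p_B$, where $p_B$ depends only on $B,\gamma,\tau$. As $B\to\infty$, we have $p_B\ge B^{-e_\gamma(\tau)-o(1)}$, and $p_B\to1$ if $\tau>1/\gamma$.*

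**Proof:** Let $v=\langle y,z\rangle$. The case $v=1$ is trivial, so assume $v<1$. Write $U_j=\langle g_j,y\rangle$ and
$$V_j=\langle g_j,z\rangle=vU_j+\sqrt{1-v^2}\,Z_j,$$
where all the $U_j$ and $Z_j$ are independent standard normals. Put $G=\sqrt{2\ln B}$ and $b=\sqrt{1-\tau}$, and fix $a\in(b,1)$.

Let $\mathcal E$ be the event that $U_{j^*}\ge aG$ and at most $B^\tau-1$ indices $j\ne j^*$ have $V_j\ge bG$. The first condition has probability $1-o(1)$. The expected number of $j$ with $V_j\ge bG$ is at most $B^{1-b^2}/(bG)=o(B^\tau)$. So $\Pr(\mathcal E)=1-o(1)$, uniformly in $v$.

Given all the $U_j$, and the $Z_j$ with $j\neq j^*$, the event $\mathcal E$ is determined and $Z_{j^*}$ is still standard normal. On $\mathcal E$, the rank is at most $B^\tau$ whenever $V_{j^*}\ge bG$. For this it suffices that
$$Z_{j^*}\ge G\,\frac{b-av}{\sqrt{1-v^2}}.$$
The fraction has derivative $(bv-a)(1-v^2)^{-3/2}<0$ in $v$, so it is largest at $v=r$. The probability in question is therefore at least
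$$(1-o(1))\Pr\Big(Z\ge G\,\frac{b-ar}{\sqrt{1-r^2}}\Big),$$
with $Z$ standard normal.

If $\tau>1/\gamma$, then $b<r$, and choosing $a>b/r$ makes this tend to 1. Otherwise it is $B^{-\gamma(b-ar)^2-o(1)}$. Letting $a\to1$ finishes the proof, since $\gamma(b-r)^2=e_\gamma(\tau)$. ■

**Lemma 9** *For large enough $B$, the following hold.*

*(i) Every search takes $O(n^{\tau+\zeta})$ time, including a comparison with each pivot returned.*

*(ii) Fix $x\in A$ and $\mu$ with $D(x,\mu)\le u$ before the tree is built. The search from $\mu$ returns the leaf of $x$ with probability at least $n^{-e_\gamma(\tau)-\zeta}$. If $\tau>1/\gamma$, the probability is at least $1/2$.*

**Proof:** (i) Each edge on the path to an internal node is a cap edge, a miss, or a hash edge that is not a miss. By Lemma 7 there are $O(3^\ell)$ patterns of these types. For each pattern, at most $(2t)^{\ell_0}B^{\tau\ell}B^{\zeta\ell/3}$ paths are visited. For large $B$ we have $(3B^{\tau+\zeta/3})^\ell\le n^{\tau+2\zeta/3}$. The factor $(2t)^{\ell_0}$ is polylogarithmic. Each visited node, with its leaf, costs $O(\log n)$ time by Lemma 6.

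(ii) Consider an internal node containing $x$, and condition on the choices made at its ancestors. If $D(x,o)\le w$, then $x$ enters the leaf and there is no miss. Otherwise,
$$D(x,\mu)\le u<w<D(x,o).$$
So the angle between $x-o$ and $\mu-o$ is acute, and its squared sine is at most $u/w=1/\gamma$.

In a single attempt, either $x$ enters a cap child, which is not a miss, or Lemma 8 applies to the fresh Gaussians. The attempt thus avoids a miss with probability at least $p_B$. By Lemma 7, the accepted attempt avoids a miss with probability at least $p_B-B^{-2}$.

The path of $x$ has at most $\ell+\ell_0+1$ internal nodes, so it has no miss with probability at least $(p_B-B^{-2})^{\ell+\ell_0+1}$. Since $e_\gamma(\tau)<1$, we have $p_B-B^{-2}\ge B^{-e_\gamma(\tau)-o(1)}$. This gives the first bound once $B$, and then $n$, is large.

If $\tau>1/\gamma$, take $B$ so large that $1-p_B+B^{-2}\le\zeta/12$. The expected number of misses is then at most $\zeta\ell/6$. By Markov's inequality, there are at most $\zeta\ell/3$ with probability at least $1/2$. ■

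We now set the parameters.

- For Theorem 1, take $\sigma=1/c+\epsilon$, $\tau=1/c+\epsilon/4$ and $N=1$. Take $\zeta<\epsilon/4$ small enough that $\tau>1/\gamma$.
- For Theorem 2, take $\tau=\sigma$ and $N=\lceil n^{e_\gamma(\sigma)+\zeta}\rceil$.

In both cases, for $x$ and $\mu$ as in Lemma 9(ii), some tree of the round returns the leaf of $x$ with probability at least $1/2$. If $x$ and the head of $\mu$ lie in the same cluster, then so does the pivot of $x$, by Lemma 6. The pivot is then within $D\le1$ of the head, so $x$ is removed. We record this conclusion.

> $(\ast)$ Suppose that, after Step 1 of a round, an active member $x$ of $C$ is within $D\le u$ of a center whose head is in $C$. Then $x$ is removed in that round with conditional probability at least $1/2$.

**Definition 10** *A cluster $C$ is* prominent *in a round if $|C\cap A|\ge s|A|/(2n)$ at its start.*

**Lemma 11** *Condition on the history before a round in which $C$ is prominent. W.h.p., Step 1 adds a center, with head in $C$, that is within $D\le u$ of every point lying within $D\le\frac12+2\zeta$ of the centroid of $C\cap A$. In expectation, the round removes at least a $\zeta/2$ fraction of $C\cap A$.*

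**Proof:** The expected number of draws from $C$ is at least $2h$, so w.h.p. there are at least $h$. By Lemma 5, they w.h.p. form exactly one component.

Given which draws fall in $C$, the first $h$ of them are independent and uniform on $C\cap A$. Let $\mu$ be their mean, and let $\bar x$ be the centroid of $C\cap A$. We have
$$\operatorname{avg}_{x\in C\cap A}D(x,\bar x)=\tfrac12\operatorname{avg}_{x,y\in C\cap A}D(x,y)\le\tfrac12, \tag{3}$$
so $\mathbf E\|\mu-\bar x\|\le(2h)^{-1/2}$. Changing one draw moves $\mu$ by at most $1/h$. By McDiarmid's inequality, w.h.p. $\|\mu-\bar x\|$ is at most the positive constant $\sqrt u-\sqrt{1/2+2\zeta}$. The triangle inequality gives the first claim.

By (3) and Markov's inequality, at least a fraction $4\zeta/(1+4\zeta)\ge2\zeta$ of $C\cap A$ is within $D\le\frac12+2\zeta$ of $\bar x$. By $(\ast)$, the expected fraction removed is at least $(1-o(1))\zeta\ge\zeta/2$. ■

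**Proof of Theorems 1 and 2:** Every link has $D\le c'$, so no link leaves a cluster, and the output is sound. Every removed member of a cluster $C$ is connected to a head in $C$. The last call to Link w.h.p. connects all such heads. So all removed members of $C$ lie in one cell.

For (a), note that $C$ is prominent as long as $|C\cap A|\ge s$. Let $Y=|C\cap A|$ if $|C\cap A|\ge s$, and $Y=0$ otherwise. By Lemma 11, each round multiplies $\mathbf EY$ by at most $1-\zeta/2$. After $T$ rounds, $\Pr(Y>0)\le n(1-\zeta/2)^T$, so w.h.p. fewer than $s$ members of $C$ remain active.

If $|C|\ge s$, then $C$ is prominent in the first round, when $C\cap A=C$. That round w.h.p. adds a center within $D\le u$ of every central member. This center is used in all $T$ rounds, so by $(\ast)$ a given central member survives with probability at most $2^{-T}$. A union bound over clusters and members proves (a).

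For (b), suppose at most $n/s$ clusters cover the input. In each round, those that are not prominent hold at most half of $A$. So each round multiplies $\mathbf E|A|$ by at most $1-\zeta/4$, and w.h.p. $A$ ends empty.

It remains to bound the time. There are $O(\log n)$ rounds and $O(n^{1-\sigma}\log n)$ centers. Apart from the preprocessing, the expected costs are
$$O(Nn\log^4n),\qquad Nn^{1-\sigma+\tau+\zeta}\log^{O(1)}n,\qquad n^{(1-\sigma)(1+\rho+\zeta)}\log^{O(1)}n$$
for the trees, the searches and Link, respectively. These also cover making the links and finding the components. As $\zeta\to0$, we have $1+\rho+\zeta\to2c/(2c-1)$ and $e_\gamma(\sigma)\to e_c(\sigma)$. This gives Theorem 2 for small $\zeta$.

For Theorem 1, $N=1$ and the second exponent is below $1-\epsilon/2$. The third is below 1 for small $\zeta$, because $(1-1/c)\cdot2c/(2c-1)<1$. ■

**Proof of Theorem 3:** We may assume $\epsilon<1-1/c$. Apply Lemma 4 and use the parameters of Theorem 1. By Jung's theorem, each of the $k$ sets lies in a ball of squared radius $1/2$.

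Build a tree on the active items. By Lemma 9, searches from the centers of these balls would return at most $M=\lfloor kn^{1/c+\epsilon/2}\rfloor$ leaves in all. In expectation, these leaves hold at least half of the active items. We do not know the balls, but the $M$ largest leaves hold at least as many.

Select the pivots of the $M$ largest leaves, assign their groups to them, and remove these items. After $O(\log n)$ repetitions, w.h.p. nothing remains. By Lemma 6 we have selected $O(M\log n)\le kn^{1/c+\epsilon}$ items. By Lemma 4, a pair within $c'$ after preprocessing was within $c$ before it. ■

## 4. Lower bounds

We now show that the exponents $1/c$ and $1+e_c(\sigma)$ are barriers for a broad class of indexes. This holds even if the index is told how the clusters were generated.

A *template model* is a joint distribution of a string $x$ and a template $\mu$, each of length $m$ over a finite alphabet, whose $m$ coordinate pairs are independent and identically distributed. Draw $k=n^{1-\sigma}$ independent templates, ignoring rounding. For each, plant $n^\sigma$ independent items from the law of $x$ given that template. Add $n$ unclustered items from the marginal law $\nu$ of $x$.

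**Definition 12** *Fix a height bound $H$ and a family $\mathcal F$ of sets of strings, called* tests, *with $H\ln(|\mathcal F|+1)=n^{o(1)}$. A* filter tree *is a rooted tree of height between 1 and $H$, with a test at each non-root node and a label in $\{1,\dots,k\}$ at each leaf. It may be chosen with full knowledge of the templates.*

*An item* reaches *a node if it passes all the tests on the path to it. Looking up an item costs one unit for each child of each node reached. If the tree has $W$ nodes and a fresh unclustered item has expected cost $Q$, the* work *of the tree is $W+nQ$. Its* recall *is the probability that a fresh item from a uniformly chosen template reaches a leaf labeled with that template.*

The family may consist of all tests that have descriptions of $n^{o(1)}$ bits. This covers hash tables with such hash functions, with their keys read one symbol at a time. It also covers data-dependent trees of such tests.

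The restriction to fresh items matters, since a tree that had seen the items could simply store their labels. Gather builds its trees from the items that it sorts, so it is not itself a filter tree. The results below are therefore evidence that its exponents are right, and are not lower bounds for all algorithms.

The argument combines hypercontractivity, as used by Andoni et al. (2017), with a union bound over short descriptions, as used by Andoni and Razenshteyn (2016).

**Lemma 13** *Suppose that constants $a,b\in(0,1)$ satisfy*
$$\Pr(x\in S,\ \mu\in M)\le\Pr(x\in S)^a\Pr(\mu\in M)^b \tag{4}$$
*for all sets $S$ and $M$. With probability at least $1-1/k$ over the templates, every filter tree with recall at least $1/2$ has work at least $n^{a+(1-\sigma)b-o(1)}$.*

**Proof:** Say that a template $\mu$ is *heavy* for $S$ if
$$\Pr(x\in S\mid\mu)>\nu(S)^ak^{1-b}.$$
Applying (4) with $M$ the set of heavy templates shows that a random template is heavy with probability at most $1/k$. So the number $Z_S$ of heavy templates among the $k$ drawn has $\mathbf E\exp(Z_S)\le\exp(2)$.

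Let $\Lambda=H\ln(|\mathcal F|+1)+\ln k+2$. By Markov's inequality and a union bound, with probability at least $1-1/k$ we have $Z_S\le\Lambda$ for every intersection $S$ of at most $H$ tests. Assume this, and fix a tree. Let $S_v$ be the set of strings that reach $v$, and let $v^-$ be the parent of $v$. No template is heavy at the root.

Suppose an item from template $i$ reaches a leaf labeled $i$. Let $v$ be the first node on that path at which template $i$ is heavy, or the leaf itself if there is none. Then the item lies in $S_{v^-}$, and template $i$ is not heavy for $S_{v^-}$. Each $v$ can arise for at most $\Lambda+1$ values of $i$. Hence the recall is at most
$$\sum_{v\ne\text{root}}\frac{\Lambda+1}{k}\,\nu(S_{v^-})^ak^{1-b}\le(\Lambda+1)\,k^{-b}Q^aW^{1-a}.$$
The last step is Hölder's inequality, using $Q=\sum_{v\ne\text{root}}\nu(S_{v^-})$. If the recall is at least $1/2$, then
$$W+nQ\ge(nQ)^aW^{1-a}\ge\frac{n^ak^b}{2(\Lambda+1)},$$
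and $\Lambda=n^{o(1)}$. ■

**Theorem 14** *Fix $c>1$, $\sigma\in(0,1/c)$ and $\epsilon>0$. There is a template model on bit strings of length $O(\log n)$ whose planted sets, after scaling, are w.h.p. clusters. With probability $1-o(1)$, every filter tree for it with recall at least $1/2$ has work at least $n^{1+e_c(\sigma)-\epsilon}$.*

**Proof:** Choose $c_1>c$ so that $\sigma<1/c_1$ and $e_{c_1}(\sigma)>e_c(\sigma)-\epsilon/2$. Put $r=\sqrt{1-1/c_1}$ and $\beta=\sqrt{1-\sigma}>r$. Let $\mu$ be uniform on $\{-1,1\}^m$, and obtain $x$ by flipping each bit independently with probability $(1-r)/2$.

Two items with the same template differ in each coordinate with probability $1/(2c_1)$. Other pairs differ with probability $1/2$. By Hoeffding's inequality, for a suitable $m=O(\log n)$ and a suitable scale, the planted sets are w.h.p. clusters.

The two-function hypercontractivity theorem (O'Donnell, 2014) gives (4) whenever $(1/a-1)(1/b-1)=r^2$. This holds for
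$$a=\frac{1-\beta r}{1-r^2},\qquad b=\frac{\beta-r}{\beta(1-r^2)},$$
both of which lie in $(0,1)$. Then
$$a+\beta^2b=1+\frac{(\beta-r)^2}{1-r^2}=1+e_{c_1}(\sigma),$$
and Lemma 13 completes the proof. ■

Theorem 14 does not address the last term of Theorem 2. That term is the cost of pairing up $n^{1-\sigma}$ points by near neighbor search. The clustering problem contains this task, since each point could be repeated $n^\sigma$ times.

For sets, the same threshold is a barrier at every pair of resemblances.

**Theorem 15** *Fix $0<J_2<J_1<1$, define $c$ by (1), and fix $\sigma\in(0,1/c)$. There are $\epsilon>0$ and a template model, with strings read as sets, whose planted sets are w.h.p. clusters. With probability $1-o(1)$, every filter tree for it with recall at least $1/2$ has work at least $n^{1+\epsilon}$.*

**Proof:** Read a string $x$ as the set $\{(i,x_i):i\le m\}$. Then $\Delta(J(x,y))$ is the fraction of coordinates in which $x$ and $y$ differ.

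Choose $1-1/c<f<f'<1-\sigma$. Since $(1-f)\Delta(J_2)<\Delta(J_1)$, there is $\Delta_0\in(\Delta(J_2),1)$ with $(1-f)\Delta_0<\Delta(J_1)$. Take a distribution $\pi$ with full support on a finite alphabet, under which two independent symbols differ with probability $\Delta_0$. One exists by continuity.

Each coordinate of a template is a symbol from $\pi$ with probability $f$, and is blank otherwise. An item fills the blanks independently from $\pi$. Two items with the same template differ in each coordinate with probability $(1-f)\Delta_0$, and other pairs with probability $\Delta_0$. For a suitable $m=O(\log n)$, the planted sets are w.h.p. clusters.

Write $Kg(\mu)=\mathbf E(g(x)\mid\mu)$. We claim that, for all small enough $\delta>0$ and all $g\ge0$,
$$\|Kg\|_{1+\delta}\le\|g\|_{1+f'\delta}. \tag{5}$$
Inequalities of this kind go back to Ahlswede and Gács (1976), and we give a direct proof. Since $1+f'\delta\le1+\delta$, the inequality passes to product distributions by Minkowski's inequality. So we may take $m=1$.

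Normalize $\mathbf Eg=1$, so that $g\le U=1/\min\pi$, and let $\Gamma=\mathbf E(g\ln g)\ge0$. For $0\le y\le U$,
$$y^{1+\delta}-1-(1+\delta)(y-1)\le\delta(1+\delta)U^\delta\,(y\ln y-y+1).$$
Indeed, both sides and their derivatives vanish at 1, and the second derivative of the right side is at least that of the left. Taking expectations gives
$$\mathbf E(Kg)^{1+\delta}=1+f(\mathbf Eg^{1+\delta}-1)\le1+f\delta(1+\delta)U^\delta\Gamma,$$
so $\ln\|Kg\|_{1+\delta}\le f\delta U^\delta\Gamma$. Jensen's inequality for the probability measure $g\pi$ gives $\ln\|g\|_{1+f'\delta}\ge f'\delta\Gamma/(1+f'\delta)$. Since $f<f'$, (5) follows for small $\delta$.

Hölder's inequality and (5), with $g$ the indicator of $S$, give (4) with $a=1/(1+f'\delta)$ and $b=\delta/(1+\delta)$. Finally,
$$a+(1-\sigma)b=1+\delta\Big(\frac{1-\sigma}{1+\delta}-\frac{f'}{1+f'\delta}\Big),$$
which exceeds 1 for small $\delta$, because $f'<1-\sigma$. Apply Lemma 13. ■
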